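# A weighted Mirror Centroid algorithm and the optimal rate for nonsmooth convex optimization over a Cartesian product

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted Mirror Descent algorithm of Luong, Parpas, Rueckert and Rustem solves a nonsmooth convex problem over a product of sets with error $\sqrt{2/K}\sum_i\mathcal L_i\sqrt{\Omega_i}$ after $K$ subgradient evaluations. This bound can be far from optimal, even when $K$ is much smaller than the number of variables. We present a weighted Mirror Centroid algorithm, which averages over some subsets and applies a Bregman projection on the others. Its optimality bound holds for arbitrary norms and distance functions, and uses the dimension of each subset. For subsets of fixed dimension with $\mathcal L_i\sqrt{\Omega_i}=i^{-\beta}$, $\beta>1$, the rate improves from $K^{-1/2}$ to $K^{1/2-\beta}$. We also prove a lower bound for randomized algorithms in arbitrary norms. It shows that the new bound is optimal, up to absolute constants, for all values of the dimensions, Lipschitz constants, subset distances and $K$. The results count oracle calls, not arithmetic operations.

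**Keywords** Mirror Descent · Weighted Distance · Center of Gravity · Oracle Complexity

## 1 Introduction

Subgradient methods converge slowly at a rate that does not depend on the dimension. Cutting plane methods converge linearly, but their guarantees become useful only after about as many iterations as there are variables. A problem with many blocks of different sizes and scales fits neither description. Consider

$$\max_{x\in\mathcal X}f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_N, \tag{1}$$

under the following assumptions:

- Each $\mathcal X_i\subset\mathbb R^{d_i}$, $d_i\ge1$, is compact and convex with nonempty interior. A set such as a simplex is considered within its affine hull. The space $\mathbb R^{d_i}$ has a norm $\|\cdot\|_i$ with dual norm $\|\cdot\|_{i*}$.
- The function $f$ is concave. Given $x\in\mathcal X$, an oracle returns $f(x)$ and a vector $g$ with $f(z)\le f(x)+\langle g,z-x\rangle$ for all $z\in\mathcal X$.
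- The returned vectors satisfy $\|g_i\|_{i*}\le\mathcal L_i$, with known constants $\mathcal L_i>0$.

We write $f^*=f(x^*)$ for the optimal value. Let $\Omega_i$ be the maximum Bregman distance on $\mathcal X_i$ (see Section 2), and put $a_i=\mathcal L_i\sqrt{\Omega_i}$. Luong et al. [14] optimized the block weights in Mirror Descent (MD) [1,17] and obtained the error $\sqrt2\sum_ia_i/\sqrt K$. We replace $\sum_i a_i/\sqrt K$ by the smaller quantity

$$\mathcal E_a(K)=\min\left\{\Big(\sum_{i=1}^N\frac{a_i^2}{d_i\,(e^{K_i/d_i}-1)}\Big)^{1/2}\;:\;K_i>0,\ \sum_{i=1}^NK_i=K\right\}, \tag{2}$$

where $K$ and the $K_i$ may be real. Theorem 2 gives a deterministic algorithm with error at most $32\,\mathcal E_a(K/24)$. Theorem 3 implies that on a product of Euclidean balls no randomized algorithm can guarantee the error $\mathcal E_a(CK)$, where $C$ is an absolute constant. The same holds for products of $\ell_p$ balls, $1<p\le2$, with $C$ depending only on $p$.

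Several earlier results lie between MD and the center of gravity method [12,18]. Rodomanov and Nesterov [21] combine the subgradient and ellipsoid methods. The closest result is due to Obozov and Gasnikov [19]. For one Euclidean ball of dimension $d$ and radius $R$, they attain the optimal order $1+d\ln(1+\mathcal L^2R^2/(d\epsilon^2))$ of oracle calls, with quadratic work per iteration. The corresponding lower bound follows from [4]. This is the Euclidean case $N=1$ of (2). Their determinant estimate allows a diagonal regularizer and can probably be adapted to several Euclidean blocks, but it relies on a quadratic distance. Our upper bound holds for every Bregman distance, and our lower bound covers products of unequal blocks in arbitrary norms.

Bullins et al. [5] bound the error for general feasible and subgradient sets through the sequential fat-shattering dimension. Their $\ell_p/\ell_q$ rates are sharp up to logarithmic factors in high dimension and are at best of order $1/K$; see [15] for efficient versions. Cutting planes on one small block have been combined with gradient steps on another in [7,9], where the second block is smooth and strongly convex.

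Section 2 recalls the weighted MD bound. Section 3 develops the new algorithm, its optimal weights and its optimality bound. Section 4 proves the lower bound. Section 5 applies the result to the Markov Random Fields (MRF) problem considered in [14].

## 2 Weighted Mirror Descent algorithm

Each subset has a continuous function $\psi_i:\mathcal X_i\to\mathbb R$ that is 1-strongly convex:

$$\psi_i(\theta x+(1-\theta)y)\le\theta\psi_i(x)+(1-\theta)\psi_i(y)-\tfrac12\theta(1-\theta)\|x-y\|_i^2,\qquad\theta\in[0,1].$$

We normalize $\min\psi_i=0$ and put $\Omega_i=\max\psi_i>0$. In the setting of [14], one takes $\psi_i$ to be the Bregman distance from the starting point. Then $\Omega_i$ is at most the maximum subset distance defined there.

For weights $\alpha_i>0$, the weighted norm, its dual and the weighted Lipschitz constant are

$$\|x\|_{\rm w}^2=\sum_i\alpha_i\|x_i\|_i^2,\qquad \|g\|_{{\rm w}*}^2=\sum_i\frac{\|g_i\|_{i*}^2}{\alpha_i},\qquad \mathcal L_{\rm w}^2=\sum_i\frac{\mathcal L_i^2}{\alpha_i}. \tag{3}$$

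We use the same norms for subvectors. The function $\sum_i\alpha_i\psi_i$ is 1-strongly convex with respect to $\|\cdot\|_{\rm w}$. Weighted MD is Mirror Descent with the Bregman distance of this function.

**Theorem 1** [14, Theorem 3] *With $\alpha_i$ proportional to $\mathcal L_i/\sqrt{\Omega_i}$ and the optimal step-size, the best point $\bar x$ among $K$ iterates of weighted MD satisfies*

$$f^*-f(\bar x)\le\frac{\sqrt2\,\sum_{i=1}^Na_i}{\sqrt K}. \tag{4}$$

*Remark 1.* By the Cauchy–Schwarz inequality, $(\sum_ia_i)^2/K$ is the minimum of $\sum_ia_i^2/K_i$ subject to $\sum_iK_i=K$. Thus (4) divides the budget among the subsets, and a subset with share $K_i$ contributes $a_i^2/K_i$. In (2), this contribution decreases exponentially once $K_i$ exceeds $d_i$.

## 3 Weighted Mirror Centroid

The algorithm maintains a convex set and cuts it after every oracle call. Progress is measured by a quantity that integrates over some blocks and maximizes over the others. We use three classical facts.

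- (Prékopa [20]) Integrating a log-concave function over some of its variables gives a log-concave function.
- (Brascamp–Lieb [3]) If the density of a real random variable is $e^{-\lambda s^2/2}$ times a log-concave function, with $\lambda>0$, then its variance is at most $1/\lambda$.
- (Rogers–Shephard [22]) A convex body $A\subset\mathbb R^d$ satisfies $\operatorname{vol}(A-A)\le4^d\operatorname{vol}A$.

### 3.1 Weighted volume and mirror centroid

Fix weights $\alpha_i>0$ and define

$$u_i=\alpha_i\Omega_i/d_i,\qquad H=\{i:u_i>3\},\qquad T=\{i:u_i\le3\}.$$

Write $x=(h,t)$, where $h=x_H$ and $t=x_T$. Put

$$\Psi(t)=\sum_{i\in T}\alpha_i\psi_i(t_i),\qquad \mathcal Y=\prod_{i\in H}(2\mathcal X_i-\mathcal X_i)\times\prod_{i\in T}\mathcal X_i,$$

where sums and differences of sets are Minkowski sums and differences.

For a compact convex set $A\subset\mathcal Y$, let

$$p_A(h)=\max\{e^{-\Psi(t)}:(h,t)\in A\},$$

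with $p_A(h)=0$ if there is no such $t$. When $p_A(h)>0$, the maximizer $t_A(h)$ is unique. The function $p_A$ is upper semicontinuous, so $t_A$ has a Borel graph and is measurable. The *weighted volume* of $A$ and, when this is positive, the *mirror centroid* of $A$ are

$$\nu(A)=\int p_A(h)\,dh,\qquad c(A)=\frac1{\nu(A)}\int(h,t_A(h))\,p_A(h)\,dh. \tag{5}$$

By convexity, $c(A)\in A$.

If $T$ is empty, $c(A)$ is the center of gravity. If $H$ is empty, we regard $\mathbb R^0$ as a point of volume one. Then $c(A)$ is the Bregman projection used in non-Euclidean level methods [2]. Centroids of log-concave densities have also been used for learning half-spaces [8].

The point $c(A)$ may be infeasible. We therefore query a nearest feasible point and correct the subgradient, following the reduction of Cutkosky and Orabona [6]. Let $x_i$ be a point of $\mathcal X_i$ nearest to $y_i$ in $\|\cdot\|_i$. There is a vector $\eta_i$ with

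$$\|\eta_i\|_{i*}\le1,\qquad\langle\eta_i,y_i-z\rangle\ge\|y_i-x_i\|_i\quad\forall z\in\mathcal X_i. \tag{6}$$

If $y_i\in\mathcal X_i$, we take $\eta_i=0$. Otherwise, we separate $\mathcal X_i$ from the open ball of radius $\|y_i-x_i\|_i$ about $y_i$.

**Algorithm 1: Weighted Mirror Centroid**

Set $A_1=\mathcal Y$. For $k=1,\dots,K$, as long as $\nu(A_k)>0$:

1. Compute $y^k=c(A_k)$.
2. For every $i$, find a point $x_i^k\in\mathcal X_i$ nearest to $y_i^k$ and the corresponding vector $\eta_i^k$ in (6).
3. Query $x^k$, receive $g^k$, and set $v_i^k=g_i^k-\|g_i^k\|_{i*}\,\eta_i^k$.
4. Set $A_{k+1}=\{x\in A_k:\langle v^k,x-y^k\rangle\ge4\mathcal L_{\rm w}\}$.

Return the queried point $\bar x$ with the largest objective value.

By (6),

$$\langle v_i^k,x_i^*-y_i^k\rangle\ge\langle g_i^k,x_i^*-y_i^k\rangle+\|g_i^k\|_{i*}\|y_i^k-x_i^k\|_i\ge\langle g_i^k,x_i^*-x_i^k\rangle.$$

Also $\eta_i^k=0$ for $i\in T$. Consequently,

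$$\langle v^k,x^*-y^k\rangle\ge f^*-f(x^k),\qquad\|v^k\|_{{\rm w}*}\le2\mathcal L_{\rm w},\qquad\|v_T^k\|_{{\rm w}*}\le\mathcal L_{\rm w}. \tag{7}$$

### 3.2 Upper and lower estimates of the weighted volume

The first lemma extends Grünbaum's inequality [10,13] to the weighted volume. The map $t_A$ is nonlinear, so the distribution averaged in (5) need not be log-concave. Strong convexity and the depth of the cut compensate for this.

**Lemma 1** *Let $A\subset\mathcal Y$ be compact and convex with $\nu(A)>0$, and let $\|v_T\|_{{\rm w}*}\le\mathcal L_{\rm w}$. Then the set $A^+=\{x\in A:\langle v,x-c(A)\rangle\ge4\mathcal L_{\rm w}\}$ satisfies*

$$\nu(A^+)\le e^{-1/4}\,\nu(A).$$

*Proof* Define

$$A(s)=\{x\in A:\langle v,x-c(A)\rangle\le s\},\qquad F(s)=\nu(A(s))/\nu(A).$$

The function $(h,s)\mapsto p_{A(s)}(h)$ is log-concave, because its negative logarithm is a partial minimum of a convex function of $(h,t,s)$. By Prékopa's theorem, $F$ is log-concave.

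Draw $h$ with density $p_A/\nu(A)$ and put $Y(h)=\langle v,(h,t_A(h))-c(A)\rangle$. Then $\mathbb EY=0$. Let $G$ be the distribution function of $Y$. If $Y(h)\le s$, then $p_{A(s)}(h)=p_A(h)$. Hence $F\ge G$.

Every real random variable satisfies $\mathbb P(G(Y)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality therefore gives

$$\ln F(0)\ge\mathbb E\ln F(Y)\ge\mathbb E\ln G(Y)\ge\int_0^1\ln u\,du=-1. \tag{8}$$

Next, strong convexity and the definition of $t_A(h)$ give

$$\Psi(t)\ge\Psi(t_A(h))+\tfrac12\|t-t_A(h)\|_{\rm w}^2\qquad\forall(h,t)\in A.$$

Suppose $Y(h)\le2\mathcal L_{\rm w}$. Every $(h,t)\in A^+$ then has $\langle v_T,t-t_A(h)\rangle\ge2\mathcal L_{\rm w}$, so $\|t-t_A(h)\|_{\rm w}\ge2$. Thus $p_{A^+}(h)\le e^{-2}p_A(h)$. If $Y(h)>2\mathcal L_{\rm w}$, the same argument gives $p_{A(0)}(h)\le e^{-2}p_A(h)$. In both cases,

$$p_{A^+}(h)+p_{A(0)}(h)\le(1+e^{-2})\,p_A(h).$$

Integrating and using (8), we obtain $\nu(A^+)/\nu(A)\le1+e^{-2}-e^{-1}<0.77<e^{-1/4}$. □

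The usual analysis of the center of gravity method keeps a small copy of the whole domain around $x^*$. A much larger set can be kept, since it only has to survive $K$ cuts. We find it by the entropy and pigeonhole argument of discrepancy theory [23].

**Lemma 2** *Let $\|v^k\|_{{\rm w}*}\le2\mathcal L_{\rm w}$ for $k=1,\dots,K$, and let*

$$B=\Big\{z\in\prod_{i\in H}(\mathcal X_i-\mathcal X_i):\ |\langle v_H^k,z\rangle|\le28\mathcal L_{\rm w},\ k=1,\dots,K\Big\}.$$

*Then*

$$\operatorname{vol}B\ge e^{-K/8}\prod_{i\in H}(e\sqrt{u_i})^{-d_i}\operatorname{vol}\mathcal X_i.$$

*Proof* The claim is trivial if $H$ is empty. Otherwise, let $X_i$, $i\in H$, be independent with densities proportional to $e^{-\lambda_i\psi_i}$ on $\mathcal X_i$, where $\lambda_i=d_i/\Omega_i$. Since $0\le\lambda_i\psi_i\le d_i$, the density of $X_i$ is at most $e^{d_i}/\operatorname{vol}\mathcal X_i$.

If $\|w\|_{i*}=1$, strong convexity implies that $\psi_i(x)-\frac12\langle w,x\rangle^2$ is convex. By Prékopa's theorem, the density of $\langle w,X_i\rangle$ is $e^{-\lambda_is^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality, its variance is at most $\Omega_i/d_i$.

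Put $Z=(X_i/\sqrt{u_i})_{i\in H}$. Its density is at most

$$\Gamma=\prod_{i\in H}\frac{(e\sqrt{u_i})^{d_i}}{\operatorname{vol}\mathcal X_i},$$

and by independence,

$$\operatorname{Var}\langle v_H^k,Z\rangle\le\sum_{i\in H}\frac{\Omega_i\|v_i^k\|_{i*}^2}{d_iu_i}=\|v_H^k\|_{{\rm w}*}^2\le4\mathcal L_{\rm w}^2.$$

Let $V_k=\langle v_H^k,Z-\mathbb EZ\rangle/(28\mathcal L_{\rm w})$ and $J_k=\lfloor V_k+\frac12\rfloor$. Then $|J_k|\le J_k^2\le4V_k^2$, so $\mathbb E|J_k|\le1/49$. Compare the law of $J_k$ with the law on $\mathbb Z$ proportional to $e^{-4|j|}$. Nonnegativity of relative entropy bounds the Shannon entropy of $J_k$ by

$$4\,\mathbb E|J_k|+\ln\sum_{j\in\mathbb Z}e^{-4|j|}\le\frac4{49}+\frac2{e^4-1}<\frac18.$$

The vector $(J_1,\dots,J_K)$ thus has entropy at most $K/8$. Some value of it has probability at least $e^{-K/8}$.

Let $R$ be the set of points in the support of $Z$ that produce this value. Then $\operatorname{vol}R\ge e^{-K/8}/\Gamma$. For $z,z'\in R$, we have $|\langle v_H^k,z-z'\rangle|\le28\mathcal L_{\rm w}$ for every $k$. We also have $z_i-z_i'\in\mathcal X_i-\mathcal X_i$, since $u_i>1$. Hence $B$ contains a translate of $R$. □

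### 3.3 Optimality bound of the weighted Mirror Centroid algorithm

We begin with arbitrary weights.

**Lemma 3** *If*

$$K\ge24\sum_{i=1}^Nd_i\ln\Big(1+\frac{\alpha_i\Omega_i}{d_i}\Big), \tag{9}$$

*then Algorithm 1 returns a point with $f^*-f(\bar x)\le32\mathcal L_{\rm w}$.*

*Proof* Suppose that every queried point has error greater than $32\mathcal L_{\rm w}$. Write $x^*=(h^*,t^*)$, and form the set $B$ of Lemma 2 from the vectors $v^k$ produced by the run. For $z\in B$, the point $(h^*+z,t^*)$ belongs to $\mathcal Y$. By (7), it satisfies every cut:

$$\langle v^k,(h^*+z,t^*)-y^k\rangle\ge32\mathcal L_{\rm w}-28\mathcal L_{\rm w}=4\mathcal L_{\rm w}.$$

The final set therefore has weighted volume at least $e^{-\Psi(t^*)}\operatorname{vol}B>0$. In particular, the algorithm performs all $K$ iterations. Since $\Psi(t^*)\le\sum_{i\in T}d_iu_i$,

$$\nu(A_{K+1})\ge\exp\Big(-\frac K8-\sum_{i\in T}d_iu_i\Big)\prod_{i\in H}(e\sqrt{u_i})^{-d_i}\operatorname{vol}\mathcal X_i. \tag{10}$$

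For any $x_i\in\mathcal X_i$, convexity gives $2\mathcal X_i-\mathcal X_i\subset x_i+2(\mathcal X_i-\mathcal X_i)$. The Rogers–Shephard inequality, $\Psi\ge0$ and Lemma 1 now give

$$\nu(A_{K+1})\le e^{-K/4}\prod_{i\in H}8^{d_i}\operatorname{vol}\mathcal X_i. \tag{11}$$

Comparing (10) and (11),

$$\frac K8\le\sum_{i\in T}d_iu_i+\sum_{i\in H}d_i\big(1+\ln8+\tfrac12\ln u_i\big)<3\sum_{i=1}^Nd_i\ln(1+u_i).$$

For $i\in T$, the last step uses $u<3\ln(1+u)$ on $(0,3]$. For $i\in H$, it uses $1+\ln8<\frac52\ln4$. This contradicts (9). □

The best weights minimize $\mathcal L_{\rm w}$ subject to (9). The substitution $K_i=d_i\ln(1+\alpha_i\Omega_i/d_i)$ turns this into problem (2), whose solution is explicit up to one scalar equation.

**Lemma 4** *Let $a$ be any positive vector and let $Q>0$. The minimizer in the definition of $\mathcal E_a(Q)$ is*

$$K_i=2d_i\operatorname{arsinh}\frac{\tau a_i}{2d_i}, \tag{12}$$

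*where $\tau>0$ is determined by $\sum_iK_i=Q$. With $m_i=d_i(1-e^{-K_i/d_i})$ and $m=\sum_im_i$,*

$$a_i=\frac{m_i\,e^{K_i/(2d_i)}}\tau,\qquad\mathcal E_a(Q)=\frac{\sqrt m}\tau,\qquad m\le Q. \tag{13}$$

*The function $\mathcal E_a$ decreases continuously and strictly from $\infty$ to $0$, and*

$$\mathcal E_a(\lambda Q)\le\mathcal E_a(Q)/\sqrt\lambda\qquad\forall\lambda\ge1. \tag{14}$$

*Proof* The $i$th summand in (2) has derivative $-a_i^2/\big(2d_i\sinh(K_i/(2d_i))\big)^2$, which increases with $K_i$. The sum is therefore strictly convex. Under (12), all these derivatives equal $-1/\tau^2$, which proves optimality.

We have $\tau a_i=2d_i\sinh(K_i/(2d_i))=m_ie^{K_i/(2d_i)}$, so the $i$th summand equals $m_i/\tau^2$. Together with $m_i\le K_i$, this gives (13).

For (14), multiply every $K_i$ by $\lambda$ and use $e^{\lambda u}-1\ge\lambda(e^u-1)$. Continuity follows from (12) and (13). Monotonicity and the two limits follow from (14). □

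**Theorem 2** *Let $K\ge1$ and $a_i=\mathcal L_i\sqrt{\Omega_i}$. Let $K_i$ be given by (12) with $Q=K/24$, and choose*

$$\alpha_i=\frac{d_i\,(e^{K_i/d_i}-1)}{\Omega_i},\qquad i=1,\dots,N. \tag{15}$$

*After at most $K$ oracle calls, all at feasible points, Algorithm 1 returns $\bar x$ with*

$$f^*-f(\bar x)\le32\,\mathcal E_a(K/24). \tag{16}$$

*Proof* The weights (15) satisfy (9) with equality. By (2) and (3), they give $\mathcal L_{\rm w}=\mathcal E_a(K/24)$. Lemma 3 applies. □

*Remark 2.* If $K_i\ll d_i$, then (15) is approximately $\tau\mathcal L_i/\sqrt{\Omega_i}$, which is the weighting rule of [14]. Subsets with $K_i>d_i\ln4$ belong to $H$. The integrals (5) therefore have dimension at most $K/33$, whatever the dimension of $\mathcal X$.

The next result compares (16) with the earlier bounds.

**Corollary 1** *Let $D=\sum_id_i$ and $Q>0$. Then*

$$\mathcal E_a(Q)\le\frac{\sum_ia_i}{\sqrt{D(e^{Q/D}-1)}}\le\frac{\sum_ia_i}{\sqrt Q}. \tag{17}$$

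*For every nonempty set $S$ of blocks, with $d_S=\sum_{i\in S}d_i$,*

$$\mathcal E_a(2Q)^2\le\frac1Q\Big(\sum_{i\notin S}a_i\Big)^2+\frac{\sum_{i\in S}a_i^2/d_i}{e^{Q/d_S}-1}. \tag{18}$$

*If $d_i=d$ and $a_i=i^{-\beta}$ with $\beta>1$, then*

$$\mathcal E_a(Q)=\Theta\big(d^{\beta-1}Q^{1/2-\beta}\big)\qquad\text{for } d\le Q\le Nd, \tag{19}$$

*with constants depending only on $\beta$. The upper estimate in (19) holds for all $Q>0$.*

*Proof* For (17), choose $K_i=d_i\ln(1+\lambda a_i/d_i)$, with $\lambda$ such that $\sum_iK_i=Q$. Then $\mathcal E_a(Q)^2\le\sum_ia_i/\lambda$. Concavity of the logarithm gives $Q\le D\ln(1+\lambda\sum_ia_i/D)$, which is the required lower bound on $\lambda$.

For (18), divide one budget $Q$ within $S$ in proportion to $d_i$. Divide the other outside $S$ in proportion to $a_i$, and use $e^u-1\ge u$. If $S$ contains every block, use monotonicity instead of the second budget.

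For (19), write $\tau=d\theta^\beta$ in (12). Comparison of the sum with an integral gives

$$Q\le d\theta I_\beta,\qquad I_\beta=\int_0^\infty2\operatorname{arsinh}(x^{-\beta}/2)\,dx<\infty.$$

By (13), $\mathcal E_a(Q)\le\sqrt Q/\tau\le I_\beta^\beta\,d^{\beta-1}Q^{1/2-\beta}$. Conversely, let $n=\lceil Q/d\rceil\le\min\{N,2Q/d\}$. At least half of the indices $i\le n$ have $K_i\le2d$. Thus $\mathcal E_a(Q)^2\ge n^{1-2\beta}/(2d(e^2-1))$. □

The last expression in (17) is the rate of weighted MD. For Euclidean blocks, the middle expression is, up to constants, what [19] gives when the product is enclosed in one weighted ball. In example (19), both are of order $Q^{-1/2}$ throughout $Q\le Nd$. The improvement is then a factor of order $(Q/d)^{\beta-1}$.

The numerical constant in (16) is larger than that in (4), so weighted MD has the better bound when all $d_i\ge K$. Both bounds are known before the first oracle call. Running the algorithm with the smaller one attains their minimum.

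## 4 Lower bound for first order methods

Assume in this section that $\mathcal X_i$ contains a ball of radius $r_i>0$ in the norm $\|\cdot\|_i$. After a translation, its center is the origin. Put $b_i=\mathcal L_ir_i$, and call a vector $g$ *admissible* if $\|g_i\|_{i*}\le\mathcal L_i$ for all $i$. An *instance* is a function together with an oracle satisfying the assumptions on (1).

We first find admissible functionals that map $\mathcal X$ onto a set containing a large box. We then hide independent signs in that box. The use of shattering for optimization lower bounds is due to Srebro and Sridharan [24].

### 4.1 Cubes in the image of a product of balls

We need two published results. Here $|\cdot|$ denotes the Euclidean norm.

- (John [11]) Every $d$-dimensional normed space has coordinates in which $\|x\|\le|x|$ and the following holds. There is a symmetric, finitely supported random vector $\xi$ with $|\xi|=\|\xi\|_*=1$ and $\mathbb E\,\xi\xi^\top=I/d$.
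- (Mendelson–Vershynin [16, Theorem 1]) Let $\mathcal A\subset[-1,1]^n$. A set $J$ of coordinates is *$\delta$-shattered* if there are levels $\theta_j$ such that, for every $J'\subset J$, some $w\in\mathcal A$ has $w_j\ge\theta_j+\delta$ on $J'$ and $w_j\le\theta_j$ on $J\setminus J'$. Let $\operatorname{vc}(\mathcal A,\delta)$ be the largest size of such a set. For $0<\delta<1$, the set $\mathcal A$ can be covered by at most $(2/\delta)^{C_1\operatorname{vc}(\mathcal A,c_1\delta)}$ Euclidean balls of radius $\delta\sqrt n$. The constants $c_1,C_1>0$ are absolute.

**Lemma 5** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $S$ be a set of blocks and let $s>0$. Suppose that numbers $m_i$ satisfy*

$$0<m_i\le d_i,\qquad b_i\ge sm_i\quad(i\in S),\qquad M=\sum_{i\in S}m_i\ge\tfrac12.$$

*Then there are at least $c_0M$ admissible vectors $g^j$, $j\in J$, supported on $S$, such that the image of*

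$$\mathcal B=\{(x_i)_{i\in S}:\|x_i\|_i\le r_i\}$$

*under $x\mapsto(\langle g^j,x\rangle)_{j\in J}$ contains the cube $c_0s\sqrt M\,[-1,1]^J$.*

*Proof* Use John's coordinates in each block. Let $n=\lceil M\rceil$, so that $M\le n\le2M$. For $i\in S$ and $j\le n$, take independent copies $\xi_i^j$ of John's random vector for block $i$. Set $g_i^j=(sm_i/r_i)\,\xi_i^j$. These vectors are admissible.

Let $\sigma_1,\dots,\sigma_n$ be further independent uniform signs, and define

$$\zeta_i^j=\sigma_j\xi_i^j,\qquad z_i=\frac1{\sqrt n}\sum_{j=1}^n\zeta_i^j,\qquad\hat z_i=\frac{z_i}{\max\{1,|z_i|\}}.$$

By symmetry, all the vectors $\zeta_i^j$ are independent and have the same laws as the $\xi_i^j$. The point $\hat x=(r_i\hat z_i)_{i\in S}$ lies in $\mathcal B$. We estimate two moments of

$$W_j=\frac{\sigma_j\langle g^j,\hat x\rangle}{s\sqrt M}=\frac1{\sqrt M}\sum_{i\in S}m_i\langle\zeta_i^j,\hat z_i\rangle.$$

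In the expansion $|z_i|^2=1+\frac2n\sum_{j<l}\langle\zeta_i^j,\zeta_i^l\rangle$, the inner products are centered, uncorrelated and bounded by one. Hence $\mathbb E|z_i|^2=1$ and $\mathbb E|z_i|^4\le3$. Since

$$|z_i|^2-\tfrac16|z_i|^4\le\min\{|z_i|,|z_i|^2\}=\langle z_i,\hat z_i\rangle\le|z_i|^2,$$

we have $\mathbb E\langle z_i,\hat z_i\rangle\in[\frac12,1]$. Exchangeability in $j$ gives $\mathbb E\langle\zeta_i^j,\hat z_i\rangle=\mathbb E\langle z_i,\hat z_i\rangle/\sqrt n$. Therefore

$$\tfrac13\le\tfrac12\sqrt{M/n}\le\mathbb EW_j\le1.$$

Moreover,

$$\mathbb E\langle\zeta_i^j,\hat z_i\rangle^2\le\mathbb E\langle\zeta_i^j,z_i\rangle^2=\frac1n\Big(1+\frac{n-1}{d_i}\Big)\le\frac1n+\frac1{d_i}.$$

Independence of the blocks and $m_i\le\min\{n,d_i\}$ give $\operatorname{Var}W_j\le2$. Thus $\mathbb EW_j^2\le3$.

Let $\chi(w)=\max\{-1,\min\{1,w/5\}\}$. The inequality $5\chi(w)\ge w-w^2/20$ yields $\mathbb E\chi(W_j)\ge1/30$. Consider

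$$\mathcal A=\Big\{\Big(\chi\big(\langle g^j,x\rangle/(s\sqrt M)\big)\Big)_{j\le n}:x\in\mathcal B\Big\}.$$

Since $\chi$ is odd, we can fix a realization of the vectors $g^j$ for which

$$\mathbb E_\sigma\max_{w\in\mathcal A}\frac1n\sum_j\sigma_jw_j\ge\frac1{30}.$$

Suppose that $\mathcal N$ balls of radius $\sqrt n/60$ cover $\mathcal A$. Their centers may be projected into $[-1,1]^n$. The standard bound for a maximum of $\mathcal N$ sub-Gaussian variables gives

$$\frac1{30}\le\frac1{60}+\sqrt{\frac{2\ln\mathcal N}n},$$

so $\ln\mathcal N\ge n/7200$. By the Mendelson–Vershynin theorem, some set $J$ with $|J|\ge n/(7200\,C_1\ln120)$ is $\delta$-shattered, where $\delta=c_1/60$.

Given $\sigma\in\{-1,1\}^J$, take $x,x'\in\mathcal B$ that realize the patterns $\sigma$ and $-\sigma$. The function $\chi$ is nondecreasing and $\frac15$-Lipschitz. The point $(x-x')/2\in\mathcal B$ therefore satisfies

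$$\sigma_j\langle g^j,(x-x')/2\rangle\ge\rho:=\tfrac52\,\delta s\sqrt M\qquad\forall j\in J.$$

Thus the support function of the image of $\mathcal B$ is at least $\rho\|\cdot\|_1$. This image is compact and convex, so it contains $[-\rho,\rho]^J$. □

### 4.2 Hiding signs in a box

The next lemma adapts the nested construction of [17] and the string guessing argument of [4] to a box with unequal sides.

**Lemma 6** *Let $g^1,\dots,g^n$ be admissible, and suppose that the image of $\mathcal X$ under $x\mapsto(\langle g^j,x\rangle)_j$ contains $\prod_j[-\rho_j,\rho_j]$. For $\epsilon>0$, let $p_j$ be the number of integers $l\ge1$ with $3\rho_j9^{-l}>\epsilon$, and put $P=\sum_jp_j$. If a randomized algorithm makes at most $K$ calls and has error at most $\epsilon$ with probability at least $2/3$ on every instance, then $K\ge P/6$.*

*Proof* Assume $P\ge1$. Draw independent uniform signs $\omega_{j,l}$ for $1\le l\le p_j$. Define

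$$c_{j,l}=2\rho_j\sum_{1\le l'<l}\omega_{j,l'}3^{-l'},$$

$$\phi_{j,l}(x)=3\rho_j9^{-l}-3^{1-l}\omega_{j,l}\big(\langle g^j,x\rangle-c_{j,l}\big),$$

$$U_{j,l}(x)=3\rho_j9^{-l}+3^{1-l}\big|\langle g^j,x\rangle-c_{j,l}\big|.$$

Let $f=-\max_{j,l}\phi_{j,l}$. The oracle returns the gradient of $-\phi_{j,l}$ for the lexicographically first maximizing pair. This gradient is admissible.

There is a feasible point $x^\circ$ with $\langle g^j,x^\circ\rangle=c_{j,p_j+1}$ for all $j$. Since $\omega_{j,l}(c_{j,p_j+1}-c_{j,l})\ge\rho_j3^{-l}$, every $\phi_{j,l}(x^\circ)$ is nonpositive. Hence $f^*\ge0$. A point $\bar x$ with error at most $\epsilon$ must then have $\phi_{j,l}(\bar x)\le\epsilon$, and so

$$\omega_{j,l}\big(\langle g^j,\bar x\rangle-c_{j,l}\big)>0\qquad\forall j,l.$$

By induction on $l$, such a point determines all the signs.

We now bound how many signs are needed to answer a query. The function $U_{j,l}$ depends only on $\omega_{j,1},\dots,\omega_{j,l-1}$. We have $\phi_{j,l}\le U_{j,l}$, and at any given point equality holds for at least one value of $\omega_{j,l}$. Also,

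$$U_{j,l+1}(x)\le\tfrac73\rho_j9^{-l}+3^{-l}|\langle g^j,x\rangle-c_{j,l}|\le U_{j,l}(x). \tag{20}$$

Fix the random choices of the algorithm and start with all signs hidden. At a query $x$, repeat the following steps while hidden signs remain:

1. For each $j$ that has a hidden sign, let $l_j$ be its first hidden level.
2. Choose the smallest $j$ maximizing $U_{j,l_j}(x)$, and expose $\omega_{j,l_j}$.
3. Stop if $\phi_{j,l_j}(x)=U_{j,l_j}(x)$.

If the procedure stops in step 3, then by (20) no hidden piece exceeds the last exposed piece at $x$. Any hidden piece that ties with it comes later in lexicographic order. The exposed signs therefore determine the oracle's answer. They also do so if no hidden sign remains.

Every choice in this procedure depends only on signs exposed earlier, so the hidden signs remain independent and uniform. Each exposure ends the procedure with conditional probability at least $1/2$. The expected number of exposures in $K$ calls is thus at most $2K$. By Markov's inequality, all signs are exposed with probability at most $2K/P$.

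If some sign remains hidden, the output succeeds with conditional probability at most $1/2$. Averaging over the algorithm's random choices gives $2/3\le1/2+K/P$. □

### 4.3 The optimal rate

**Theorem 3** *There is an absolute constant $C$ with the following property. Let the norms be arbitrary, let $\mathcal X_i$ contain a ball of radius $r_i$, and put $b_i=\mathcal L_ir_i$. For every $K\ge1$ and every randomized algorithm making at most $K$ oracle calls, there is an instance of (1) on which*

$$f^*-f(\bar x)>\mathcal E_b(CK) \tag{21}$$

*with probability greater than $1/3$.*

*Proof* Let $Q=(4+108/c_0)K$ and $\epsilon_0=\mathcal E_b(Q)$. Apply Lemma 4 to $b$ and $Q$, and write $\kappa_i=K_i/d_i$. By (13),

$$b_i=m_i\,e^{\kappa_i/2}\,\epsilon_0/\sqrt m,\qquad m_i\le d_i,\qquad m\le Q.$$

For integers $q\ge0$, group the blocks as follows:

$$S_q=\{i:q\le\kappa_i<q+1\},\qquad M_q=\sum_{i\in S_q}m_i.$$

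The inequality $\kappa\le(1+\kappa)(1-e^{-\kappa})$ gives $K_i\le(1+\kappa_i)m_i$. Hence $Q\le\sum_q(q+2)M_q$.

Call $q$ *large* if $M_q\ge\max\{\frac12,\frac m{20}e^{-q/2}\}$. A nonempty group with $q\ge1$ has $M_q\ge1-1/e>\frac12$. Also $\sum_{q\ge0}(q+2)e^{-q/2}<10$. The groups that are not large therefore contribute at most $1+m/2$ to $\sum_q(q+2)M_q$, and

$$\sum_{q\text{ large}}(q+2)M_q\ge Q/2-1. \tag{22}$$

Put $\epsilon=c_0\epsilon_0/23$. For each large $q$, apply Lemma 5 to $S_q$ with $s=e^{q/2}\epsilon_0/\sqrt m$. We obtain a cube of dimension at least $c_0M_q$ and half-width

$$\rho\ge c_0\,e^{q/4}\epsilon_0/\sqrt{20}\ge3\epsilon\,e^{(q+2)/4}.$$

Different groups use disjoint blocks. The image of $\mathcal X$ under all the resulting functionals therefore contains the product of these cubes.

In Lemma 6, every coordinate belonging to group $q$ has

$$p_j\ge\log_9(3\rho/\epsilon)-1=\log_9\frac\rho{3\epsilon}\ge\frac{q+2}9.$$

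By (22), $P\ge c_0(Q/2-1)/9>6K$. Lemma 6 shows that, on some instance, the error exceeds $\epsilon$ with probability greater than $1/3$. Finally, (14) gives $\epsilon\ge\mathcal E_b(CK)$ with $C=(23/c_0)^2(4+108/c_0)$. □

**Corollary 2** *Suppose that $\Omega_i\le\gamma r_i^2$ for all $i$, where $\gamma\ge1$. Let $K(\epsilon)$ be the least integer $K\ge1$ for which some algorithm with $K$ calls has error at most $\epsilon$, with probability at least $2/3$, on every instance. Then*

$$\frac{\mathcal E_a^{-1}(\epsilon)}{C\gamma}\le K(\epsilon)\le\big\lceil24\cdot32^2\,\mathcal E_a^{-1}(\epsilon)\big\rceil.$$

*The upper bound is attained deterministically.*

*Proof* The upper bound follows from (14) and (16). Since $b_i\ge a_i/\sqrt\gamma$, inequality (14) gives $\mathcal E_b(CK)\ge\mathcal E_a(CK)/\sqrt\gamma\ge\mathcal E_a(C\gamma K)$. The lower bound follows from Theorem 3. □

*Remark 3.* For Euclidean balls with $\psi_i=\frac12|\cdot|^2$, we may take $\gamma=1$. Such balls realize every choice of $(d_i,\mathcal L_i,\Omega_i)$. No bound in terms of these parameters can therefore improve on Theorem 2 by more than an absolute factor in the number of calls. For $\ell_p$ balls with $1<p\le2$, the usual choice $\psi_i=\|\cdot\|_p^2/(2(p-1))$ allows $\gamma=1/(p-1)$.

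## 5 Weighted Mirror Centroid algorithm for MRF optimization

In [14, Section 4.3], an MRF with cost vector $\theta$ is decomposed into $\mathcal T\ge2$ sub-graphs with labelling polytopes $\Xi^t\subset[0,1]^N$. The costs are shared among the sub-graphs by solving

$$\max_{\rho\in\Delta_1\times\dots\times\Delta_N}\ \sum_{t=1}^{\mathcal T}\min_{\xi^t\in\Xi^t}\langle\rho^t\circ\theta,\xi^t\rangle.$$

Here $\circ$ is the entrywise product, and each $\Delta_i$ is a simplex of dimension $d=\mathcal T-1$. The log-entropy distance gives $\mathcal L_i=|\theta_i|$ and $\Omega_i=\ln\mathcal T$. Bound (4) is then $\sqrt{2\ln\mathcal T/K}\,\sum_i|\theta_i|$.

Discard zero costs and order the others so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Theorem 2 and (18) give

$$f^*-f(\bar\rho)\le32\sqrt{\ln\mathcal T}\,\min_{1\le n\le N}\left(\frac{48}K\Big(\sum_{i>n}|\theta_i|\Big)^2+\frac{\sum_{i\le n}\theta_i^2}{d\,(e^{K/(48nd)}-1)}\right)^{1/2}.$$

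A few very large costs, such as penalties that encode hard constraints, thus enter the number of calls only logarithmically. Under (4), they enter quadratically.

The map $\rho_i\mapsto(\rho_i^{2j-1}-\rho_i^{2j})_j$ does not increase the $\ell_1$ norm. It sends $\Delta_i$ onto the unit $\ell_1$ ball of dimension $d'=\lfloor\mathcal T/2\rfloor\ge d/2$. Pull back the instances of Theorem 3 by this map, and use $d'(e^{u/d'}-1)\le d(e^{2u/d}-1)$. This gives the lower bound $\mathcal E_{|\theta|}(2CK)$ on the product of simplices. By (14), the number of calls in Theorem 2 is optimal on this domain up to a factor $O(\ln\mathcal T)$. This statement concerns all concave objectives with the given Lipschitz constants, not only MRF duals.

## 6 Conclusion

The function (2) describes, up to absolute constants, the best optimality bound for problem (1) in terms of the dimensions, Lipschitz constants and maximum distances of the subsets. It reduces to the weighted MD rate when every subset has large dimension, and it can be smaller by any power of $K$ otherwise. The weighted Mirror Centroid algorithm attains it for arbitrary Bregman distances. As in the center of gravity method, the analysis assumes exact centroids, and an iteration is much more expensive than an MD step. We leave open whether inexpensive iterations can attain the same bound for general distances.

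## References

1. Beck, A., Teboulle, M.: Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. **31**, 167–175 (2003)
2. Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. **102**, 407–456 (2005)
3. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
4. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
5. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
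6. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: Conference on Learning Theory (2018)
7. Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
8. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)
9. Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., Alkousa, M.: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434 (2021)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
11. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience (1948)
12. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. **6** (1965)
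13. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
14. Luong, D.V.N., Parpas, P., Rueckert, D., Rustem, B.: A weighted Mirror Descent algorithm for nonsmooth convex optimization problem. J. Optim. Theory Appl. **170** (2016). Numbering follows the manuscript version
15. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
16. Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. **152**, 37–55 (2003)
17. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
18. Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM **12**, 395–398 (1965)
19. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
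20. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
21. Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. **199** (2023)
22. Rogers, C.A., Shephard, G.C.: The difference body of a convex body. Arch. Math. **8**, 220–233 (1957)
23. Spencer, J.: Six standard deviations suffice. Trans. Amer. Math. Soc. **289**, 679–706 (1985)
24. Srebro, N., Sridharan, K.: On convex optimization, fat shattering and learning. Manuscript (2012)
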